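\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\T{\mathcal T}
\def\HH{\mathcal H}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
{\bf Quasiconvexity of Signed Minimal Time Functions:\\ Simplices and Replicator Dynamics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The signed minimal time function of a convex target is known to be convex when the dynamics is constant and symmetric. We ask which state-dependent dynamics, on which convex domains in $\R^n$, keep at least the sublevel sets of all these functions convex. For continuous complete dynamics and $n\ge2$ we give the full answer. Up to a projective transformation, the domain is the product of a simplex and a linear space, and the dynamics is a controlled replicator system given by one convex control set for each vertex. The only other dynamics belong to a six-parameter family on the triangle. As consequences, we characterize simplices among Hilbert geometries and show that there are exactly three complete Riemannian examples, up to projective equivalence and scaling.}

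\section{Introduction}

The {\em signed distance function} describes a set from both sides of its boundary. Much of its usefulness in optimization and shape analysis comes from the fact that it is convex whenever the set is convex; see, e.g., \cite{dz,hu,lwl}. Cuong, Mordukhovich, Nam, and Wells \cite{cmnw} replaced the unit ball by a convex set $F$ of admissible velocities and introduced the {\em signed minimal time function} $\Delta^F_\Omega$. Outside the target $\Omega$ it is the time needed to reach $\Omega$, and inside it is minus the time needed to leave $\Omega$. They proved in \cite[Corollary~5.6]{cmnw} that $\Delta^F_\Omega$ is convex for convex targets if the constant dynamics $F$ is symmetric.

In control problems the set of velocities usually depends on the state, so it is natural to ask how far this result extends. Convexity itself turns out to force $F$ to be constant and symmetric (Proposition~\ref{convex}). The geometric content of the result, however, is that all outer and inner parallel sets of a convex target are convex. This leads to the following question.
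\begin{quote}
{\em For which convex domains $D\subset\R^n$ and which dynamics $F(x)$ on $D$ is $\Delta^F_\Omega$ quasiconvex for every convex target $\Omega$?}
\end{quote}
We answer it for all continuous dynamics that are {\em complete}, which means that trajectories do not escape from $D$ in finite forward or backward time. No smoothness, symmetry, or strict convexity is assumed. If $D$ is bounded and $n\ge3$, the answer is that $D$ is a simplex and that, in barycentric coordinates, the dynamics is the controlled replicator equation
\begin{equation*}
\dot\xi_i=\xi_i\Big(u_i-\sum_j\xi_ju_j\Big),
\end{equation*}
where each $u_i$ ranges over its own fixed interval. Theorem~\ref{main} covers all convex domains in all dimensions $n\ge2$. The sign is essential here. Every bounded convex domain carries a complete dynamics, namely that of its Hilbert metric, for which the unsigned minimal time functions of convex targets are quasiconvex \cite[Corollary~1.10]{clt}.

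The closest earlier work known to us concerns geometries in which the equidistant loci of lines or hyperplanes are flat. These were studied by Funk \cite{funk} and Phadke \cite{ph1,ph2} in the setting where straight lines are shortest paths. The Minkowski and Funk geometries and the Hilbert geometry of a simplex are classical, and we claim no novelty for them as examples. We make no assumption on optimal trajectories, and straight lines need not be optimal in the systems that we find. Preservation of convexity has also been studied for reachable sets of differential equations \cite{reissig}, for wave fronts of position-independent Finsler metrics \cite{mpr}, and for viscosity solutions \cite{all,linliu,ln}. In the last area, concavity in the state variable is a familiar sufficient condition, and the criteria of Section~\ref{sec:crit} are of the same nature. Our main contribution is the determination of all the domains and complete dynamics that satisfy the signed criterion. For replicator equations as control systems, see \cite{rk}.

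We proceed in the following order. Section~\ref{sec:def} defines signed minimal time functions for variable dynamics and collects basic estimates. Section~\ref{sec:crit} characterizes quasiconvexity in terms of the {\em Hamiltonian}. In Section~\ref{sec:dom} we extend the Hamiltonian to the boundary and determine the possible {\em domains}. Section~\ref{sec:class} contains the {\em classification of the dynamics}. Section~\ref{sec:cor} applies it to the whole space and to Hilbert and Riemannian metrics, and Section~\ref{sec:concl} states two open questions.

Everywhere below, $n\ge2$ and $D\subset\R^n$ is nonempty, open, and convex. For $\Omega\subset D$ we write $\Omega^c:=D\setminus\Omega$, and we call $\Omega$ {\em proper} if $\Omega$ and $\Omega^c$ are nonempty. A {\em half-space of $D$} is a proper subset cut out by an inequality $\la p,x\ra>s$ or $\la p,x\ra\ge s$. The symbols $\sigma_K$ and $\rho_K$ denote the support function and the Minkowski gauge of a set $K$.

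\section{Signed Minimal Time Functions for Variable Dynamics}\label{sec:def}

This section fixes the setting and explains why quasiconvexity is the property to study.

\begin{Definition} A {\sc dynamics} on $D$ is a Hausdorff continuous mapping $F$ that assigns to each $x\in D$ a compact convex set $F(x)\subset\R^n$ with $0\in{\rm int}\,F(x)$. Its {\sc Hamiltonian} is $H(x,p):=\sigma_{F(x)}(p)$. A {\sc trajectory} is a Lipschitz arc $x\colon[0,\tau]\to D$ with $\dot x(t)\in F(x(t))$ a.e.
\end{Definition}

For every $\ox\in D$ and $\delta\in(0,1)$, continuity gives a ball around $\ox$ on which
\begin{equation}\label{loc}
(1-\delta)F(\ox)\subset F(x)\subset(1+\delta)F(\ox).
\end{equation}
Let $d_F(x,y)$ be the infimum of the durations of trajectories from $x$ to $y$. It satisfies the triangle inequality, it is finite and continuous by \eqref{loc}, and $d_{-F}(x,y)=d_F(y,x)$. For a proper set $\Omega\subset D$, put
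\begin{equation*}
\T^F_\Omega(x):=\inf_{y\in\Omega}d_F(x,y),\qquad\Delta^F_\Omega(x):=\T^F_\Omega(x)-\T^F_{\Omega^c}(x),\qquad x\in D.
\end{equation*}
These functions are continuous. They are the functions of \cite{cmnw} if $D=\R^n$ and $F$ is constant. Note that $\T^F_\Omega=\max\{\Delta^F_\Omega,0\}$ and $\Delta^F_{\Omega^c}=-\Delta^F_\Omega$.

We call $F$ {\em forward complete} if all the sets $\{y\in D\;|\;d_F(x,y)\le r\}$ are compact, and {\em complete} if both $F$ and $-F$ are forward complete. Under forward completeness, a solution of $\dot x\in F(x)$ on a bounded interval $[0,t_1)$ stays in a compact subset of $D$. It is therefore Lipschitz and extends to a trajectory on $[0,t_1]$.

Two standard facts will be used. First, if $d_F(x,y)<\tau$, then there is a $C^1$ trajectory on $[0,\tau]$ from $x$ to $y$. To get it, approximate a faster trajectory in $W^{1,1}$ by a $C^1$ arc $z$ with the same endpoints, reparametrize $z$ by $\int(\rho_{F(z)}(\dot z)+\ve)\,dt$ with small $\ve>0$, and slow it down.

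Second, let $O$ be relatively open in $[0,\infty)\times\R^\nu$. Let $\Gamma$ be a locally bounded set-valued mapping from $O$ to $\R^\nu$ with nonempty convex values and relatively closed graph. Then $\dot z\in\Gamma(t,z)$ has a local solution starting at any point of $O$; see \cite[Chapter~2, Section~1]{ac}. Hence each $(0,z_0)\in O$ is the initial point of a {\em maximal solution}. It is defined on an interval $[0,t_1)$, and $(t,z(t))$ has no limit in $O$ as $t\uparrow t_1$.

The second assertion of the following lemma is the counterpart of \cite[Lemma~4.3]{cmnw}.

\begin{Lemma}\label{first} Let $F$ be a dynamics on $D$.
\begin{enumerate}
\item[\bf(i)] Let $\Omega$ be a half-space of $D$ given by $\la p,x\ra>s$ or $\la p,x\ra\ge s$. If $\ox\in D$, $\la p,\ox\ra=s$, and $\la p,v\ra>0$, then as $\ve\downarrow0$ we have
\begin{equation*}
\T^F_\Omega(\ox-\ve v)=\frac{\ve\la p,v\ra}{H(\ox,p)}+o(\ve),\qquad
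\Delta^F_\Omega(\ox+\ve v)=-\frac{\ve\la p,v\ra}{H(\ox,-p)}+o(\ve).
\end{equation*}
\item[\bf(ii)] Let $\Omega$ be proper, $r>0$, and $\Omega_r:=\{x\in D\;|\;\T^F_\Omega(x)<r\}$. Then $\T^F_\Omega=r+\T^F_{\Omega_r}$ on $D\setminus\Omega_r$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} {\bf(i)} Fix $\delta$ in \eqref{loc}. For small $\ve$, trajectories of duration $O(\ve)$ starting at $\ox-\ve v$ stay in the ball, and so $\la p,\dot x\ra\le(1+\delta)H(\ox,p)$ along them. The rate $(1-\delta)H(\ox,p)$ is achieved in the ball by a constant velocity. This gives the first formula. The second one is the first applied to $\Omega^c$.

{\bf(ii)} The inequality ``$\le$'' follows from the triangle inequality. Conversely, a trajectory that starts outside $\Omega_r$ and is in $\Omega$ at time $\tau$ has $\tau\ge r$ and lies in $\Omega_r$ at all times in $(\tau-r,\tau]$. $\h$

The next lemma turns a lower bound for the Hamiltonian into a bound for an exit time.

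\begin{Lemma}\label{drift} Let $F$ be forward complete and let $G\subset D$ be open. Suppose that $H(x,p)\ge c>0$ and $\la p,x\ra\le b$ for all $x\in G$. Then every $x\in G$ is the initial point of a trajectory that stays in $G$ until it reaches $G^c$, at a time not exceeding $(b-\la p,x\ra)/c$.
\end{Lemma}
{\bf Proof.} Take a maximal solution for $\Gamma(t,y):=\{v\in F(y)\;|\;\la p,v\ra\ge c\}$ on $[0,\infty)\times G$. Its final time satisfies $ct_1\le b-\la p,x\ra$. By forward completeness the solution has a limit in $D$, and by maximality this limit is not in $G$. $\h$

We can now show that the assumptions on the dynamics in \cite[Corollary~5.6]{cmnw} are necessary.

\begin{Proposition}\label{convex} If $\Delta^F_\Omega$ is convex for every half-space $\Omega$ of $D$, then $F$ is constant and symmetric.
\end{Proposition}
{\bf Proof.} Fix $p\ne0$ and consider the half-spaces $\Omega^s:=\{x\in D\;|\;\la p,x\ra>s\}$. The complement of $\Omega^s$ is also a half-space, so $\Delta^F_{\Omega^s}$ is affine. By Lemma~\ref{first}(i) it equals $(s-\la p,x\ra)/b(s)$, where $b(s)=H(\ox,p)=H(\ox,-p)$ for every $\ox\in D$ with $\la p,\ox\ra=s$. If $s'<s$, then $\Omega^{s'}=(\Omega^s)_r$ with $r=(s-s')/b(s)$, and Lemma~\ref{first}(ii) yields $b(s')=b(s)$. Thus $H$ is even in $p$ and independent of $x$. $\h$

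\section{Quasiconvexity of Minimal Time and Signed Minimal Time Functions}\label{sec:crit}

We say that $H$ is {\em tangentially concave} (respectively, {\em tangentially affine}) if for all $p\ne0$ and $s\in\R$ the function $H(\cdot,p)$ is concave (affine) on $\{x\in D\;|\;\la p,x\ra=s\}$. Take $x_0,x_1\in D$ with $w:=x_1-x_0\ne0$, and put $x_\lambda:=x_0+\lambda w$ for $\lambda\in(0,1)$. Comparing support functions on $w^\perp$, we see that tangential concavity implies
\begin{equation}\label{seg}
(1-\lambda)F(x_0)+\lambda F(x_1)+\R w\subset F(x_\lambda)+\R w,
\end{equation}
and that equality holds in \eqref{seg} if $H$ is tangentially affine. We first treat the unsigned functions.

\begin{Proposition}\label{unsigned} For any dynamics $F$, the following properties are equivalent:
\begin{enumerate}
\item[\bf(i)] $\T^F_\Omega$ is quasiconvex for every proper convex set $\Omega\subset D$.
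\item[\bf(ii)] $\T^F_\Omega$ is quasiconvex for every half-space $\Omega$ of $D$.
\item[\bf(iii)] $H$ is tangentially concave.
\end{enumerate}
\end{Proposition}
{\bf Proof.} Clearly (i) implies (ii). Assume (ii), and let $p\ne0$ and $\la p,x_0\ra=\la p,x_1\ra=s$. Put $\Omega:=\{x\in D\;|\;\la p,x\ra>s\}$. Choose $v_0,v_1$ with $\la p,v_i\ra=H(x_i,p)$, and let $v_\lambda:=(1-\lambda)v_0+\lambda v_1$. By Lemma~\ref{first}(i) we have $\T^F_\Omega(x_i-\ve v_i)=\ve+o(\ve)$, and hence $\T^F_\Omega(x_\lambda-\ve v_\lambda)\le\ve+o(\ve)$. The same lemma then gives $\la p,v_\lambda\ra\le H(x_\lambda,p)$, which is (iii).

Assume (iii), and let $\Omega$ be proper and convex. Take distinct points $\ox_0,\ox_1$ with $\T^F_\Omega(\ox_i)<\tau$ and a point $\ox\in(\ox_0,\ox_1)$. Choose $C^1$ trajectories $x_i(\cdot)$ on $[0,\tau]$ from $\ox_i$ to $\Omega$, and put $w(t):=x_1(t)-x_0(t)$. On the set $O$ of pairs $(t,\lambda)\in[0,\tau)\times(0,1)$ with $w(t)\ne0$, define
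\begin{equation*}
\Gamma(t,\lambda):=\big\{\theta\in\R\;\big|\;(1-\lambda)\dot x_0(t)+\lambda\dot x_1(t)+\theta w(t)\in F\big(x_0(t)+\lambda w(t)\big)\big\}.
\end{equation*}
This mapping is locally bounded and has closed graph and convex values, which are nonempty by \eqref{seg}. A maximal solution $\lambda(\cdot)$ with the appropriate initial value gives a solution $x(t):=x_0(t)+\lambda(t)w(t)$ of $\dot x\in F(x)$ on $[0,t_1)$ starting at $\ox$. It stays in a compact subset of $D$, and so it has a limit $x(t_1)\in[x_0(t_1),x_1(t_1)]$.

If $t_1=\tau$, then $x(t_1)\in\Omega$. If $t_1<\tau$, then $x(t_1)=x_i(t_1)$ for some $i$, since otherwise $(t,\lambda(t))$ would have a limit in $O$. We can then continue along $x_i(\cdot)$. In both cases $\T^F_\Omega(\ox)\le\tau$, which proves (i). $\h$

We say that $F$ has {\em property} (Q) if $\Delta^F_\Omega$ is quasiconvex for every proper convex set $\Omega\subset D$. The inner part of the signed function turns the inequality of Proposition~\ref{unsigned} into an equation.

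\begin{Theorem}\label{crit} If $\Delta^F_\Omega$ is quasiconvex for every half-space $\Omega$ of $D$, then $H$ is tangentially affine. Conversely, if $H$ is tangentially affine and $F$ is forward complete, then $F$ has property {\rm(Q)}.
\end{Theorem}
{\bf Proof.} Under the first assumption, $H$ is tangentially concave by Proposition~\ref{unsigned}. Repeat the first part of its proof with $\la p,v_i\ra=H(x_i,-p)$. Now $\Delta^F_\Omega(x_i+\ve v_i)=-\ve+o(\ve)$, and quasiconvexity gives $\la p,v_\lambda\ra\ge H(x_\lambda,-p)$. Thus $H$ is tangentially affine.

For the converse, let $\Omega$ be proper and convex. The sets $\{\Delta^F_\Omega\le r\}=\{\T^F_\Omega\le r\}$ with $r\ge0$ are convex by Proposition~\ref{unsigned}. For $r>0$ we have $\{\Delta^F_\Omega\le-r\}=\{\T^F_{\Omega^c}\ge r\}$. It therefore suffices to show that
\begin{equation*}
\ox\in(\ox_0,\ox_1),\quad\T^F_{\Omega^c}(\ox)<\tau\quad\Longrightarrow\quad\min_{i=0,1}\T^F_{\Omega^c}(\ox_i)\le\tau
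\end{equation*}
for distinct $\ox_0,\ox_1\in D$. Let $x(\cdot)$ be a $C^1$ trajectory on $[0,\tau]$ from $\ox$ to $\Omega^c$. For a triple $(t,w,\lambda)$ write $x_0:=x(t)-\lambda w$ and $x_1:=x(t)+(1-\lambda)w$. Let $O$ consist of the triples with $0\le t<\tau$, $w\ne0$, $0<\lambda<1$, and $x_0,x_1\in D$. Define
\begin{equation*}
\Gamma(t,w,\lambda):=\big\{(\omega,\theta)\;\big|\;\dot x(t)-\theta w-\lambda\omega\in F(x_0),\;\;\dot x(t)-\theta w+(1-\lambda)\omega\in F(x_1)\big\}.
\end{equation*}
This mapping is locally bounded and has closed graph and convex values. Equality in \eqref{seg} lets us write $\dot x(t)=(1-\lambda)v_0+\lambda v_1+\theta w$ with $v_i\in F(x_i)$, and then $(v_1-v_0,\theta)\in\Gamma(t,w,\lambda)$.

A maximal solution with the appropriate initial value thus gives solutions $x_0(\cdot),x_1(\cdot)$ of the original inclusion on $[0,t_1)$ starting at $\ox_0,\ox_1$. They extend to $t_1$ by forward completeness, and $x(t_1)\in[x_0(t_1),x_1(t_1)]$. If $t_1=\tau$, one of the endpoints lies in $\Omega^c$ because $\Omega$ is convex. If $t_1<\tau$, maximality shows that one of them equals $x(t_1)$, and we continue from there along $x(\cdot)$. This proves the implication. $\h$

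Forward completeness alone imposes no restriction on the shape of a bounded domain.

\begin{Example}\label{funk} {\rm Let $D$ be bounded and $F(x):=\overline D-x$. This dynamics generates the Funk metric \cite{pt}. Its trajectories satisfy $x(t)\in e^{-t}x(0)+(1-e^{-t})\overline D$, so it is forward complete. Since $H(x,p)=\sigma_D(p)-\la p,x\ra$, it has property (Q).}
\end{Example}

\section{Domains of Complete Dynamics}\label{sec:dom}

We now show that the situation changes under completeness in both directions. Two pairs $(D,F)$ and $(D',F')$ are {\em projectively equivalent} if there is a projective transformation $\psi$, finite on $D$, such that $\psi(D)=D'$ and $F'(\psi(x))=\nabla\psi(x)F(x)$. Such a mapping preserves segments and trajectories, and hence it preserves completeness and property (Q).

It is convenient to use homogeneous coordinates. Identify $\R^n$ with a hyperplane $\{\ell=1\}$ of $V:=\R^{n+1}$, where $\ell\in V^*$. Then $F(x)\subset\ker\ell$, and $H(x,P)=\sigma_{F(x)}(P)$ is defined for all $P\in V^*$. We denote annihilators by $\perp$. On the open convex cone $C:=\{\lambda x\;|\;\lambda>0,\;x\in D\}$, put
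\begin{equation*}
\HH(\lambda x,P):=\lambda H(x,P)\quad\mbox{for }\;P\in x^\perp.
\end{equation*}
This function determines $F$, since
\begin{equation}\label{HH}
H(x,P)=\HH\big(x,P-\la P,x\ra\ell\big)\quad\mbox{for all }\;x\in D,\;P\in V^*.
\end{equation}
If $\ell'$ is another linear functional that is positive on $C$, then $\psi(x):=x/\ell'(x)$ is a projective equivalence. It changes neither $C$ nor $\HH$, because $\nabla\psi(x)v\in v/\ell'(x)+\R x$.

Let $L:=\overline C\cap(-\overline C)$, $m:=\dim L$, and $k:=n+1-m\ge1$. The cone $\overline C/L$ is closed and pointed. By the preceding remark we may and do assume that $\ell$ vanishes on $L$ and is positive on $\overline C\setminus L$. Fix a linear complement $M$ of $L$. Then
\begin{equation}\label{base}
D={\rm ri}\,B+L,\quad\mbox{where }\;B:=\overline D\cap M
\end{equation}
is a compact convex set of dimension $k-1$.

Let $U$ be the open set of those $P\in V^*$ that take both signs on $\overline C$. Equivalently, $P\ne0$ and $P^\perp$ meets $C$. The Hamiltonian is tangentially affine exactly when, for each $P\in U$, the function $\HH(\cdot,P)$ on $C\cap P^\perp$ is the restriction of a {\em linear} functional on $P^\perp$. In that case we denote this functional by $\HH(\cdot,P)$ as well.

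\begin{Lemma}\label{ext} Let $H$ be tangentially affine. Then the following hold:
\begin{enumerate}
\item[\bf(i)] $\HH$ is continuous on $\{(X,P)\;|\;P\in U,\;X\in P^\perp\}$ and positively homogeneous in $P$.
\item[\bf(ii)] For $P\in U$, the functional $\HH(\cdot,P)$ is nonzero, nonnegative on $\overline C\cap P^\perp$, and zero on $L\cap P^\perp$.
\item[\bf(iii)] If $P\in U$ and $X\in\overline D\cap P^\perp$, then $H(x,P)\to\HH(X,P)$ as $x\to X$ in $D$.
\item[\bf(iv)] If $X\in\overline C\setminus L$ and $P,P',P+P'\in U\cap X^\perp$, then $\HH(X,P+P')\le\HH(X,P)+\HH(X,P')$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Given $P_0\in U$, choose a basis of $P_0^\perp$ inside $C$. For $P$ near $P_0$, project it onto $P^\perp$ along a fixed vector outside $P_0^\perp$. This gives a basis of $P^\perp$ that lies in $C$ and depends continuously on $P$, and (i) follows. The functional $\HH(\cdot,P)$ is positive on $C\cap P^\perp$. The closure of this set is $\overline C\cap P^\perp$ and contains the subspace $L\cap P^\perp$, which yields (ii). Assertion (iii) follows from (i) and \eqref{HH}. After rescaling $X$, assertion (iv) follows from (iii) and the subadditivity of $H(x,\cdot)$. $\h$

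The next lemma is proved by a perturbation argument of Ekeland's type.

\begin{Lemma}\label{unb} Let $F$ be complete and have property {\rm(Q)}. Then $\T^F_\Omega$ is unbounded for every half-space $\Omega$ of $D$.
\end{Lemma}
{\bf Proof.} Suppose that $\T:=\T^F_\Omega$ is bounded, and choose $x_0$ with $\T(x_0)>0$. Since $-F$ is forward complete, the function $\T-\frac12d_F(\cdot,x_0)$ attains its maximum at some $\ox\in D$. Then $r:=\T(\ox)>0$ and
\begin{equation}\label{eke}
\T(y)-\T(\ox)\le\tfrac12d_F(y,\ox)\quad\mbox{for all }\;y\in D.
\end{equation}
The open set $\Omega_r=\{\Delta^F_\Omega<r\}$ and its complement $\{\Delta^F_{\Omega^c}\le-r\}$ are nonempty and convex. By separation, $\Omega_r=\{x\in D\;|\;\la p,x\ra>s\}$ for some $p\ne0$ and $s$. Lemma~\ref{first}(ii) gives $\T^F_{\Omega_r}(\ox)=0$, so $\la p,\ox\ra=s$. Take $v\in F(\ox)$ with $\la p,v\ra=H(\ox,p)$, and put $y:=\ox-\ve v$. Then $\T(y)-\T(\ox)=\ve+o(\ve)$ by Lemma~\ref{first}, whereas $d_F(y,\ox)\le\ve+o(\ve)$ by \eqref{loc}. This contradicts \eqref{eke}. $\h$

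These lemmas determine the shape of the domain.

\begin{Theorem}\label{simplex} Let $F$ be complete and have property {\rm(Q)}. Then the set $B$ in \eqref{base} is a simplex. Moreover, for every vertex $E$ of $B$ we have
\begin{equation}\label{vertex}
\HH(E,P)=0\quad\mbox{whenever }\;P\in U\cap L^\perp\cap E^\perp.
\end{equation}
\end{Theorem}
{\bf Proof.} By Theorem~\ref{crit}, $H$ is tangentially affine. We first prove \eqref{vertex} for every exposed point $E$ of $B$. Suppose that $\HH(E,P)=2c>0$. Let $b\in{\rm ri}\,B$ and $z\in L$. The functional $P-\la P,b\ra\ell$ belongs to $U\cap L^\perp$, so \eqref{HH} and Lemma~\ref{ext}(ii) give $H(b+z,P)=H(b,P)$. By Lemma~\ref{ext}(iii), this number is at least $c$ when $b$ is close to $E$.

Since $E$ is exposed, open half-spaces cut off arbitrarily small neighborhoods of $E$ in $B$. Hence $H(\cdot,P)\ge c$ on some open half-space $G$ of $D$. The functional $P$ is bounded on $D$, because it vanishes on $L$. Lemma~\ref{drift} now shows that $\T^F_{G^c}$ is bounded, contrary to Lemma~\ref{unb}. This proves \eqref{vertex}.

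By Straszewicz's theorem \cite[Theorem~18.6]{r}, $B$ is the closed convex hull of its exposed points. Thus it has affinely independent exposed points $E_1,\ldots,E_k$, and they form a basis of $M$. If $B$ is not their convex hull, then some point of $B$ has a negative coordinate in this basis, say the last one. Let $P\in L^\perp$ be this coordinate functional. It takes both signs on $B$, so $P\in U$. Furthermore,
\begin{equation*}
P^\perp=L+{\rm span}\{E_1,\ldots,E_{k-1}\}.
\end{equation*}
The linear functional $\HH(\cdot,P)$ vanishes on $L$ and, by \eqref{vertex}, at $E_1,\ldots,E_{k-1}$. It is therefore zero, which contradicts Lemma~\ref{ext}(ii). $\h$

\section{Classification of Complete Dynamics}\label{sec:class}

When $B$ is a simplex, we take its vertices $e_1,\ldots,e_k$ as a basis of $M$. We write points of $V$ as $X=(\xi,\eta)\in\R^k\times\R^m$ and functionals as $P=(p,q)$, and we denote the functional $X\mapsto\xi_i$ by $e_i^*$. Then $C=\{X\;|\;\xi_i>0\mbox{ for all }i\}$ and
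\begin{equation*}
D=\Sigma_k\times\R^m,\quad\mbox{where }\;\Sigma_k:=\Big\{\xi\in\R^k\;\Big|\;\xi_i>0,\;\sum_i\xi_i=1\Big\}.
\end{equation*}
The following systems will make up our list. In both of them $\bar u:=\sum_j\xi_ju_j$.

\begin{Definition} A dynamics on $\Sigma_k\times\R^m$ is of {\sc type I} if there are nonempty compact convex sets $K_1,\ldots,K_k\subset\R\times\R^m$ such that $F(\xi,\eta)$ consists of the velocities
\begin{equation*}
\dot\xi_i=\xi_i(u_i-\bar u),\qquad\dot\eta=\sum_{j=1}^k\xi_jv_j-\bar u\eta,\qquad\mbox{where }\;(u_j,v_j)\in K_j\;\mbox{ for all }\;j.
\end{equation*}
A dynamics on the triangle $\Sigma_3$ is of {\sc type II} if there are six numbers $a_{ij}>0$, $i\ne j$, such that $F(\xi)$ consists of the velocities
\begin{equation*}
\dot\xi_i=\xi_i(u_i-\bar u),\qquad\mbox{where }\;u\in A:=\big\{u\in\R^3\;\big|\;u_i-u_j\le a_{ij}\;\mbox{ for all }\;i\ne j\big\}.
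\end{equation*}
\end{Definition}

The terms containing $\bar u$ are annihilated by every $P\in X^\perp$. Hence the two types are characterized, respectively, by
\begin{equation}\label{types}
\HH(X,P)=\sum_{i=1}^k\xi_i\,\sigma_{K_i}(p_i,q)\qquad\mbox{and}\qquad\HH(\xi,p)=\sigma_A(\xi_1p_1,\xi_2p_2,\xi_3p_3).
\end{equation}
The standing requirement $0\in{\rm int}\,F(x)$ is automatic for type II. For type I it holds, for example, if $0\in{\rm int}\,K_i$ for all $i$. Type II is not contained in type I. Indeed, for $m=0$ the velocity sets of type I are linear images of a box and so have a center of symmetry, while the choice $a_{12}=a_{23}=a_{31}=1$, $a_{21}=a_{32}=a_{13}=2$ gives triangles.

We need two more lemmas. The first says that a complete dynamics becomes tangent to each facet of the domain.

\begin{Lemma}\label{facet} Let $F$ be a complete dynamics on $\Sigma_k\times\R^m$, $k\ge2$, with tangentially affine Hamiltonian. Suppose that $P\notin\R e_l^*$ and that $P^\perp$ contains a point with $\xi_l=0$ and $\xi_i>0$ for all $i\ne l$. Then for every $s\in\R$ we have $P+se_l^*\in U$ and
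\begin{equation*}
\HH(X,P+se_l^*)=\HH(X,P)\quad\mbox{for all }\;X\in P^\perp\;\mbox{ with }\;\xi_l=0.
\end{equation*}
\end{Lemma}
{\bf Proof.} The points described in the assumption form a nonempty open subset of $P^\perp\cap\{\xi_l=0\}$. By linearity we may assume that $X$ is one of them and that $X\in\overline D$. The only supporting hyperplane of $\overline C$ at $X$ is $\{\xi_l=0\}$, and so $X^\perp\setminus\R e_l^*\subset U$.

Since $\dim X^\perp=n\ge2$, every $P'\in X^\perp$ is a sum of two elements of $U\cap X^\perp$. By Lemma~\ref{ext}(iii), $H(\cdot,P')$ is then bounded near $X$. As $V^*=X^\perp+\R\ell$, the sets $F(x)$ are uniformly bounded on $G:=\{x\in D\;|\;\|x-X\|<r\}$ for some $r>0$.

Suppose that $\HH(X,P+s_1e_l^*)-\HH(X,P+s_0e_l^*)=2c>0$. After decreasing $r$, subadditivity and Lemma~\ref{ext}(iii) give $H(x,(s_1-s_0)e_l^*)\ge c$ on $G$. Thus Lemma~\ref{drift} applies, with the functional $-|s_1-s_0|e_l^*$ and $b=0$, either to $F$ or to $-F$. It follows that every $x\in G$ can be moved with uniformly bounded speed to distance $r$ from $X$ within time $|s_1-s_0|\la e_l^*,x\ra/c$. This time tends to zero as $x\to X$, a contradiction. $\h$

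The second lemma is elementary. We write $\delta_tf(s):=f(s+t)+f(s-t)-2f(s)$.

\begin{Lemma}\label{elem} The following assertions hold:
\begin{enumerate}
\item[\bf(i)] Let $f,g$ be continuous on an open interval $I$. If $\delta_tf(s)+\lambda\,\delta_{t/\lambda}g(s')\ge0$ for all $s,s'\in I$ and $t,\lambda>0$ for which this expression is defined, then $f$ is convex.
\item[\bf(ii)] Let $m\ge1$ and $Z:=\{(s,q)\in\R\times\R^m\;|\;q\ne0\}$. Let $h\colon Z\to\R$ be continuous and positively homogeneous, with $h(z+z')\le h(z)+h(z')$ whenever $z,z',z+z'\in Z$. Then $h$ extends to a finite sublinear function on $\R\times\R^m$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} {\bf(i)} Fix $s_0\in I$. For large $R$, the function $g-R(\cdot-s_0)^2$ has a local maximum at some $s'\in I$. Then $\delta_\ve g(s')\le2R\ve^2$ for small $\ve$, and so $\delta_tf(s)\ge-2Rt^2/\lambda$ for all large $\lambda$. Hence $\delta_tf\ge0$, and the continuous function $f$ is convex.

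{\bf(ii)} Fix $z_0=(0,q_0)$ with $\|q_0\|=1$. Any unit vector $z\in Z$ is the sum of the two vectors $z/2\pm z_0$, which lie in a fixed compact subset of $Z$. Hence $h\le R\|\cdot\|$ for some $R$. It follows that $h(z)-h(z')\le R\|z-z'\|$ whenever $z,z',z-z'\in Z$, and by continuity for all $z,z'\in Z$. The Lipschitz extension of $h$ is sublinear by density. $\h$

Here is the main result of the paper.

\begin{Theorem}\label{main} Let $F$ be a dynamics on a nonempty open convex set $D\subset\R^n$, $n\ge2$. Then the following properties are equivalent:
\begin{enumerate}
\item[\bf(i)] $F$ is complete, and $\Delta^F_\Omega$ is quasiconvex for every proper convex set $\Omega\subset D$.
\item[\bf(ii)] $(D,F)$ is projectively equivalent to a dynamics of type I on $\Sigma_k\times\R^{n+1-k}$ for some $1\le k\le n+1$, or $n=2$ and it is projectively equivalent to a dynamics of type II.
\end{enumerate}
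\end{Theorem}
{\bf Proof.} Assume (ii). Along trajectories of $F$ and $-F$ we have $|\dot\xi_i|\le R\xi_i$ and $\|\dot\eta\|\le R(1+\|\eta\|)$ for some constant $R$, so $F$ is complete. For type I, the function $\HH$ in \eqref{types} is linear in $X$. For type II, the lines $\mu_i=0$ divide the plane $\{\mu\in\R^3\;|\;\sum\mu_i=0\}$ into six closed sectors, whose boundary rays are spanned by the vectors $e_i-e_j$. All the facet normals of $A$ are among these vectors, so $\sigma_A$ is linear on each sector. For fixed $p$, the vector $(\xi_ip_i)$ stays in one sector. Thus $H$ is tangentially affine in both cases, and Theorem~\ref{crit} gives (i).

Assume now (i). By Theorems~\ref{crit} and \ref{simplex}, $H$ is tangentially affine and we may take $D=\Sigma_k\times\R^m$. Theorem~\ref{crit} also shows that $-F$ satisfies (i). We establish \eqref{types} in five steps.

{\bf Step~1:} {\em The edges of the simplex for $m=0$.} Here $k\ge3$, and $U$ consists of the vectors $p$ that have entries of both signs. If $p_i>0>p_j$, put
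\begin{equation*}
E_{ij}:=e_i/p_i-e_j/p_j\in\overline C\cap p^\perp.
\end{equation*}
By Lemma~\ref{facet}, $\HH(E_{ij},p)$ does not depend on $p_l$ for $l\ne i,j$. It is also unchanged when $p$ is multiplied by a positive number. Hence
\begin{equation*}
\HH(E_{ij},p)=a_{ij}(-p_i/p_j)
\end{equation*}
for a continuous function $a_{ij}$ on $(0,\infty)$. We claim that $a_{ij}$ is constant.

Take a third index $l$, and put $f(s):=sa_{ij}(s)$ and $g(s):=sa_{lj}(s)$. For $s,s',\lambda>0$ consider
\begin{equation*}
p(s,s'):=se_i^*-e_j^*+s'e_l^*,\qquad X:=e_i+\lambda e_l+(s+\lambda s')e_j=sE_{ij}+\lambda s'E_{lj}.
\end{equation*}
Then $\HH(X,p(s,s'))=f(s)+\lambda g(s')$. The point $X$ does not change if $(s,s')$ is replaced by $(s\pm t,s'\mp t/\lambda)$. Lemmas~\ref{ext}(iv) and \ref{elem}(i) therefore show that $f$ is convex. By continuity and \eqref{vertex},
\begin{equation*}
f(s)=\HH\big(e_i+se_j,p(s,1)\big)\to\HH(e_i,e_l^*-e_j^*)=0\quad\mbox{as }\;s\downarrow0.
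\end{equation*}
Consequently $a_{ij}(s)=f(s)/s$ is nondecreasing. Passing from $F$ to $-F$ replaces $\HH(X,p)$ by $\HH(X,-p)$, and thus replaces $a_{ji}(s)$ by $a_{ij}(1/s)$. So $a_{ij}(1/s)$ is nondecreasing as well, which proves the claim.

{\bf Step~2:} {\em Conclusion for $m=0$.} Let $\xi\in C$ and $0\ne p\in\xi^\perp$. Put $\mu_i:=\xi_ip_i$ and $S:=\sum\mu_i^+=\sum\mu_i^-$, where $\mu_i^\pm:=\max\{\pm\mu_i,0\}$. Then
\begin{equation*}
\xi=\frac1S\sum_{p_i>0>p_j}\mu_i^+\mu_j^-E_{ij}+\sum_{p_l=0}\xi_le_l.
\end{equation*}
Linearity, Step~1, and \eqref{vertex} yield
\begin{equation}\label{N}
\HH(\xi,p)=N(\mu):=\frac1S\sum_{i\ne j}a_{ij}\mu_i^+\mu_j^-.
\end{equation}
Set $N(0):=0$. Taking $\xi=(1,\ldots,1)$ shows that $N$ is sublinear on $\{\sum\mu_i=0\}$ and positive away from the origin. Since $N(e_i-e_j)=a_{ij}$, we get
\begin{equation}\label{tri}
0<a_{ij}\le a_{il}+a_{lj}\quad\mbox{for distinct }\;i,j,l.
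\end{equation}

If $k=3$, then one of the vectors $\mu^+,\mu^-$ has a single nonzero entry, so $N$ is linear on each of the six sectors considered above. A linear function $\la u,\cdot\ra$ is therefore majorized by $N$ exactly when $u_i-u_j\le a_{ij}$ for all $i\ne j$. Thus $N=\sigma_A$, and $F$ is of type II.

Let $k\ge4$. For distinct $i,i',j,j'$, choose $p$ with $p_i,p_{i'}>0>p_j,p_{j'}$. The identity $E_{ij}+E_{i'j'}=E_{ij'}+E_{i'j}$ shows that $\gamma_{ii'}:=a_{ij}-a_{i'j}$ does not depend on $j\notin\{i,i'\}$. Clearly $\gamma_{i'i}=-\gamma_{ii'}$. Using an index $j$ different from three distinct indices $i,i',i''$, we get $\gamma_{ii'}+\gamma_{i'i''}=\gamma_{ii''}$. Hence $\gamma_{ii'}=\alpha_i-\alpha_{i'}$ for some numbers $\alpha_i$, and so $a_{ij}=\alpha_i+\beta_j$ for some numbers $\beta_j$. By \eqref{tri} we have $\alpha_l+\beta_l\ge0$ for all $l$. Formula \eqref{N} becomes $\HH(\xi,p)=\sum\xi_i(\alpha_ip_i^++\beta_ip_i^-)$. Thus $F$ is of type I with $K_i=[-\beta_i,\alpha_i]$.

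{\bf Step~3:} {\em Separation of variables for $m\ge1$.} If $q\ne0$, then $P=(p,q)\in U$, and the mapping $X\mapsto\xi$ takes $P^\perp$ onto $\R^k$ with kernel $L\cap P^\perp$. By Lemma~\ref{ext}(ii), $\HH(X,P)$ is a linear function of $\xi$. The coefficient of $\xi_i$ is $\HH((e_i,\eta),P)$, where $\eta$ is any vector with $p_i+\la q,\eta\ra=0$. By Lemma~\ref{facet}, this coefficient does not depend on $p_l$ for $l\ne i$. Therefore
\begin{equation}\label{hi}
\HH(X,P)=\sum_{i=1}^k\xi_ih_i(p_i,q)\quad\mbox{for }\;q\ne0,\;X\in P^\perp,
\end{equation}
where the functions $h_i$ are nonnegative, continuous, and positively homogeneous on the set $Z$ of Lemma~\ref{elem}(ii). It remains to show that each $h_i$ extends to a finite sublinear function, that is, to the support function of a compact convex set $K_i$. The first formula in \eqref{types} then follows by continuity, since the functionals with $q\ne0$ are dense in $X^\perp$ for each $X\in C$.

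{\bf Step~4:} {\em Sublinearity for $m\ge2$.} Let $z=(s,q)$ and $z'=(s',q')$ with $q,q'$ linearly independent. Choose $\eta$ such that $s+\la q,\eta\ra=s'+\la q',\eta\ra=0$. Lemma~\ref{ext}(iv) at $X=(e_i,\eta)$ gives $h_i(z+z')\le h_i(z)+h_i(z')$. By continuity this holds whenever $z,z',z+z'\in Z$, and Lemma~\ref{elem}(ii) applies.

{\bf Step~5:} {\em Sublinearity for $m=1$.} Here $k=n\ge2$. Fix $l\ne i$, $\lambda>0$, and $\eta\in\R$. The point $X=(e_i+\lambda e_l,\eta)$ is annihilated by the functionals $(p,q)$ with $p_i=s$, $p_l=-(s+\eta q)/\lambda$, and all other entries of $p$ equal to zero. By \eqref{hi} and Lemmas~\ref{ext}(iv) and \ref{elem}(ii), the function
\begin{equation}\label{Phi}
\Phi_{\lambda,\eta}(s,q):=h_i(s,q)+\lambda h_l\big(-(s+\eta q)/\lambda,q\big)=h_i(s,q)+h_l(-s-\eta q,\lambda q)
\end{equation}
extends to a finite sublinear function on $\R^2$.

Take first $q=\pm1$. The number $s':=-(s+\eta q)/\lambda$ can be made arbitrary by the choice of $\eta$, so Lemma~\ref{elem}(i) shows that $h_i(\cdot,\pm1)$ is convex. By homogeneity, $h_i$ is convex on each of the half-planes $q>0$ and $q<0$. The same is true of $h_l$.

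Next fix $s\in\{-1,1\}$, and put $f(q):=h_i(s,q)$ and $g(q):=h_l(-s,q)$ for $q\ne0$. These functions are nonnegative and convex on each open half-line, and their sum $\Phi_{1,0}(s,\cdot)$ is bounded near zero. Hence they have finite one-sided limits $f_\pm$ and $g_\pm$ at zero. For $q\ne0$ with $|\eta q|<1$ we have
\begin{equation*}
\Phi_{\lambda,s\eta}(s,q)=f(q)+(1+\eta q)\,g\Big(\frac{\lambda q}{1+\eta q}\Big),
\end{equation*}
and the value of the extension at $q=0$ is $f_++g_+$. Letting $\lambda\downarrow0$, we conclude that the function
\begin{equation*}
\varphi_\eta(q):=f(q)+(1+\eta q)g_\pm\;\mbox{ for }\;\pm q>0,\qquad\varphi_\eta(0):=f_++g_+,
\end{equation*}
is convex on $\{q\;|\;|\eta q|<1\}$. In particular, $\varphi_0$ is convex on $\R$, and its derivative has a finite jump $J$ at zero. The corresponding jump for $\varphi_\eta$ equals $J+\eta(g_+-g_-)$. It is nonnegative for every $\eta\in\R$, and hence $g_+=g_-$. Thus $\varphi_0-g_+$ is a convex extension of $f$ to $\R$.

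We have shown that $h_i$ has a positively homogeneous extension to $\R^2$ that is convex on each of the four half-planes $\pm q>0$ and $\pm s>0$. This extension is continuous, and it is convex along every line that misses the origin. By continuity it is convex on $\R^2$, which completes the proof. $\h$

\section{Dynamics on the Whole Space and Signed Distance Functions}\label{sec:cor}

This section presents three consequences of the classification. On the whole space, which is the setting of \cite{cmnw}, completeness need not be assumed.

\begin{Corollary} For any dynamics $F$ on $\R^n$, the following properties are equivalent:
\begin{enumerate}
\item[\bf(i)] $\Delta^F_\Omega$ is quasiconvex for every proper convex set $\Omega$.
\item[\bf(ii)] $\T^F_\Omega$ is quasiconvex for every proper convex set $\Omega$.
\item[\bf(iii)] $F(x)=\{v-ux\;|\;(u,v)\in K\}$ for some compact convex set $K\subset\R\times\R^n$.
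\end{enumerate}
\end{Corollary}
{\bf Proof.} Property (iii) describes type I with $k=1$, so (iii)$\Longrightarrow$(i)$\Longrightarrow$(ii). Assume (ii). A nonnegative concave function on an entire hyperplane is constant, so $H$ is tangentially affine by Proposition~\ref{unsigned}. Here $k=1$ and $m=n\ge2$, and no change of $\ell$ is needed. Steps~3 and 4 above then use neither Lemma~\ref{facet} nor completeness, and they give (iii). $\h$

For symmetric dynamics, $d_F$ is a metric and $\Delta^F_\Omega$ is its signed distance function. The {\em Hilbert metric} of a bounded domain $D$ is generated by the complete dynamics
\begin{equation*}
F(x)=\big\{v\in\R^n\;\big|\;\rho_{D-x}(v)+\rho_{D-x}(-v)\le2\big\}.
\end{equation*}
For this metric, outer parallel sets of convex sets are convex on every such domain \cite[Corollary~1.10]{clt}. The inner parallel sets behave quite differently.

\begin{Corollary} For a bounded domain $D$, the following properties are equivalent:
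\begin{enumerate}
\item[\bf(i)] The signed Hilbert distance to every proper convex subset of $D$ is quasiconvex.
\item[\bf(ii)] Some complete dynamics on $D$ has property {\rm(Q)}.
\item[\bf(iii)] $D$ is an open simplex.
\end{enumerate}
Every dynamics as in {\rm(ii)} is of type I or II in the barycentric coordinates of $D$.
\end{Corollary}
{\bf Proof.} Clearly (i) implies (ii). For bounded $D$ we have $L=\{0\}$, and the original functional $\ell$ is positive on $\overline C\setminus\{0\}$. Thus $B=\overline D$, and Theorem~\ref{simplex} gives (ii)$\Longrightarrow$(iii). The last assertion follows from Steps~1 and 2 above. On a simplex, the Hilbert dynamics is of type I with $K_i=[-1,1]$, so (iii) implies (i). $\h$

Finally, consider the case where every $F(x)$ is an ellipsoid centered at the origin.

\begin{Corollary} A complete continuous Riemannian metric on $D$ has property {\rm(Q)} if and only if, up to a projective equivalence and a constant factor, its Hamiltonian is one of
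\begin{equation*}
\|p\|\;\mbox{ on }\;\R^n,\qquad\sqrt{\|p\|^2+\la p,x\ra^2}\;\mbox{ on }\;\R^n,\qquad x_1\|p\|\;\mbox{ on }\;\{x\;|\;x_1>0\}.
\end{equation*}
These are the Euclidean metric, the hyperbolic metric in the model of Gans {\rm\cite{gans}}, and the hyperbolic metric in the Poincar\'e half-space model.
\end{Corollary}
{\bf Proof.} The three metrics are complete and have tangentially affine Hamiltonians, so they have property (Q). Conversely, apply Theorem~\ref{main}. If $k\ge3$, then by \eqref{types} the Euclidean norm $\HH(X,\cdot)$ is piecewise linear on the subspace $X^\perp\cap\{q=0\}$ of dimension $k-1\ge2$, which is impossible. Hence $k\le2$, and \eqref{hi} holds with nonnegative sublinear functions $h_i$.

Let $k=1$. Any two vectors $(s,q)$ and $(s',q')$ with $q,q'$ linearly independent lie in a common subspace $X^\perp$ with $X\in C$. By density, $h_1$ satisfies the parallelogram law. So $h_1^2$ is a nonnegative quadratic form, and it is positive where $q\ne0$. Completing the square and substituting $s=-\la q,x\ra$, we get $H(x,q)^2=c\la q,x-b\ra^2+\la Wq,q\ra$ with $c\ge0$ and $W$ positive definite. An affine change of variables gives a multiple of the first or second Hamiltonian.

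Let $k=2$. The functions $h_1(\cdot,0)$ and $h_2(\cdot,0)$ cannot both vanish identically, so we may assume that the second does not. Being nonnegative and sublinear, it is not differentiable at zero. As in \eqref{Phi}, the function $h_1(s,q)+h_2(-s-\la q,\eta\ra,\lambda q)$ is a Euclidean norm of $(s,q)$ for all $\lambda>0$ and $\eta$. Its limit
\begin{equation*}
h_1(s,q)+h_2\big(-s-\la q,\eta\ra,0\big)
\end{equation*}
is the square root of a nonnegative quadratic form, and so it is differentiable wherever it is positive. Both summands are convex, and the second is not differentiable at any point with $s=-\la q,\eta\ra$. Hence the sum vanishes at these points. Since $\eta$ is arbitrary, $h_1=0$, and then $h_2$ is a Euclidean norm. In the chart $\xi_1=1$ the Hamiltonian is $\xi_2h_2(p_2,q)$ on $\{\xi_2>0\}$. A linear change of variables gives a multiple of the third Hamiltonian. $\h$

\section{Concluding Remarks}\label{sec:concl}

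We have determined all complete continuous dynamics on convex domains of dimension at least two for which convex targets have quasiconvex signed minimal time functions. The outer part of such a function forces the Hamiltonian to be concave along hyperplanes, and the inner part forces it to be convex. Completeness then leaves only the systems listed in Theorem~\ref{main}.

Two questions remain open. For dynamics that are only forward complete, Theorem~\ref{crit} is still a criterion, but Example~\ref{funk} shows that every bounded convex domain occurs, and we have no explicit list. It is also natural to return to the locally convex spaces of \cite{cmnw} and ask whether Choquet simplices play there the role that simplices play here.

\end{document}
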